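\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\rvec}{\mathbf r}
\newcommand{\nvec}{\mathbf n}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\logit}{\operatorname{logit}}
\title{Certified Buehler confidence limits for modular systems\\at a cost linear in the number of components}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The Buehler lower limit for the reliability of a system with $d$ components is the value of a nonconvex minimization in $d$ variables.
Subdivision of the parameter cube encloses this value, but we show that rectangular cells can be needed in numbers exponential in $d$, even for a series system.
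We remove this dependence for modular systems of bounded depth, built from series and parallel gates of any size and arbitrary coherent gates of bounded size.
The data are binomial, with at least two tests per component, and are ordered by the plug-in estimate.
The limit is within $\varepsilon$ of the minimum over parameter vectors in which all but $K$ components are either perfect or certain to fail.
The number $K$ is quasi-polynomial in $1/\varepsilon$ and does not depend on $d$, the sample sizes or the data.
A deterministic certificate of width $\varepsilon$ follows, at a cost of $K^{O(K)}d$ arithmetic operations.
It encloses the limit at the stated confidence level, with ties treated exactly.
If modules may share components, certification to width $0.02$ is NP-hard at depth three.
\end{abstract}
\noindent\textbf{Keywords:} system reliability; Buehler confidence limits; modular systems; dimension reduction; approximation schemes.

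\section{Introduction}
\label{sec:introduction}
A large system is usually assessed from tests on its parts, and each part contributes an unknown reliability.
The ordered limit of \citet{buehler1957} accounts for all of these parameters exactly, by minimizing system reliability under a constraint on a tail probability.
To keep the coverage guarantee, the number reported must not exceed that minimum.

\citet{li2026} obtains such a number by covering the parameter space with cells.
Theorems~2 and~3 of that paper give an enclosure of the limit at every checkpoint and conditions for its convergence.
For binomial tests on $d$ components, the proof of its Proposition~1 reaches width $\varepsilon$ within $(2d/\varepsilon)^d$ subdivisions, and dimension is left as the principal open difficulty.
The difficulty is inherent in the covering.
For example, take $d$ series components that each pass six tests out of six.
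We show that a rectangular certificate of width $10^{-3}$ for the $90\%$ limit needs at least $130^{d-1}$ cells, whatever the subdivision rule.

In this paper, we reduce the dimension before searching.
We consider systems formed by nesting series and parallel arrangements of any size, together with small coherent structures such as bridges and two-out-of-three gates, to a bounded depth.
Our main result, Theorem~\ref{thm:main}, states that the limit at level $1-\alpha$ is determined to within $\varepsilon$ by the faces of the parameter cube of dimension at most
\[
K\le\exp\left\{\left(\log\frac1{\alpha(1-\alpha)\varepsilon}\right)^{c}\right\}.
\]
The exponent $c$ depends only on the depth and on the size of the small structures.
The theorem also gives a certificate of width $\varepsilon$ in $K^{O(K)}d$ operations.
For these systems, the cost at fixed accuracy therefore falls from exponential to linear in $d$.

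Three arguments lead to this result.
First, each module is split into a part that makes occasional large contributions to the estimate and a part that makes only small ones.
Second, both parts are reproduced by a bounded number of components, in a way that protects the probability of a tie with the observed statistic.
Third, a shift in log odds recovers the small amount of tail probability that was lost.
The result is specific to binomial data and the plug-in ordering, whereas the validity theorem of \citet{li2026} holds for general models.
The constants are large, and we make no claim about practical running times.

Section~\ref{sec:literature} discusses earlier work.
Section~\ref{sec:framework} defines the model and proves the lower bound for rectangular cells.
Section~\ref{sec:reduction} carries out the reduction in dimension.
Section~\ref{sec:certificate} derives the certificate and the hardness result, and Section~\ref{sec:conclusion} lists the remaining questions.

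\section{Related work}
\label{sec:literature}
\subsection{Ordered limits and their computation}
The coverage and optimality of limits based on a prescribed ordering are treated by \citet{buehler1957} and \citet{lloyd2003}.
For series systems, \citet{harris1980} extend results of Sudakov to give bounds of Lindstrom--Madden type on the optimal limit.
Such bounds are easy to evaluate in any dimension, but their accuracy cannot be prescribed.
\citet{phan2026} bound order-optimal limits for a mean by discretization, sampling and mixed-integer programming.

The closest work is \citet{li2026}.
We adopt its statistical target and its criterion, namely an interval that contains the ideal limit and whose lower end is reported.
We know of no earlier method that meets this criterion, for arbitrary data and any fixed width, at a cost polynomial in the number of components.
Our lower bound for cells is an instance of the cluster effect in global optimization \citep{du1994}.

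\subsection{Threshold probabilities and sparse approximation}
Approximation schemes under probability constraints have mostly concerned sums of independent variables.
\citet{liyuan2013} use compound Poisson approximation and relax the threshold.
\citet{daskalakis2014} keep the threshold exact for a storage allocation problem.
\citet{de2018} does so for several classes of stochastic knapsack problems, while relaxing the permitted probability.
The estimate for a series system becomes a sum after taking logarithms.
For a nested system, each summand is itself a nonlinear function of arbitrarily many counts with unknown parameters.
Moreover, our certificate must refer to the original threshold and the original probability.

Several ingredients of the proof have precedents.
Rounding small probabilities to zero or to a common value is used in the sparse covers of \citet{daskalakis2015}.
Our nearly constant estimate is modelled on the tribes function of \citet{benor1990}.
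The polylogarithmic bound on total influence in Lemma~\ref{lem:shift} is an elementary counterpart of the theorem of \citet{boppana1997}.
The log-odds inequality in that lemma goes back to \citet{moore1956} and \citet{esary1963}.
Sparsification of Boolean formulas \citep{gopalan2013} approximates a function under a fixed input law.
Here the structure is fixed, and we change its parameters while controlling the sampling distribution of an estimate.

\section{Statistical formulation}
\label{sec:framework}
\subsection{Modular systems and the ordered limit}
The observations are independent counts $X_i\sim\operatorname{Bin}(n_i,r_i)$, $i=1,\ldots,d$, with $n_i\ge2$.
Let $f(\rvec)$ be the probability that the system works when its components work independently with probabilities $r_i$.
The ordering statistic is
\[
Y=T(X)=f(X_1/n_1,\ldots,X_d/n_d).
\]
For observed data $x$ and $\alpha\in(0,1)$, put
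\begin{equation}
G_x(\rvec)=\Prb_{\rvec}\{Y\ge T(x)\},
\qquad
L_\alpha(x)=\inf\{f(\rvec):G_x(\rvec)>\alpha\}.
\label{eq:ideal}
\end{equation}
The vector of ones is always feasible.
The limit satisfies $\Prb_{\rvec}\{L_\alpha(X)\le f(\rvec)\}\ge1-\alpha$ for every $\rvec$ \citep[Theorem~1]{li2026}.
Call $\rvec$ \emph{$K$-sparse} if at most $K$ of its coordinates lie in $(0,1)$.
Let $L^{[K]}_\alpha(x)$ be the infimum in \eqref{eq:ideal} restricted to $K$-sparse vectors.

A \emph{gate} is a nondecreasing Boolean function with at least two inputs that depends on each of them.
The class $\mathcal M(h,w)$ consists of the systems described by a rooted tree of gates such that
\begin{itemize}
\item the leaves are distinct components;
\item each path from the root to a leaf contains at most $h$ gates;
\item each gate is a series gate, a parallel gate, or a gate with at most $w$ inputs.
\end{itemize}
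A \emph{module} is the subsystem below a node, or the subsystem formed by some of the inputs of a series or parallel gate.
Each module has its own reliability and plug-in estimate, and disjoint modules have independent estimates.

We use two structural facts.
Since every input of a gate is relevant, any module, including a single component, can be \emph{isolated}: the other components can be fixed at zero or one so that the system coincides with that module.
Exchanging success and failure gives the \emph{dual} system.
This operation preserves $\mathcal M(h,w)$ and sparsity, exchanges series and parallel gates, and replaces $Y$ by $1-Y$.

\subsection{Elementary inequalities}
Let $g$ be the reliability polynomial of any monotone structure.
It is affine in each argument, and $\partial_jg$ is the probability that input $j$ is pivotal.
Hence, on the unit cube,
\begin{equation}
0\le\partial_jg\le1,\qquad
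y_j\,\partial_jg(y)\le g(y),\qquad
y_j\,\partial_jg(y)\le\sum_{\pi\ni j}\prod_{l\in\pi}y_l,
\label{eq:derivative}
\end{equation}
where $\pi$ runs over minimal path sets.
The Efron--Stein inequality bounds the variance of a function of independent variables by the sum of its expected conditional variances, each taken with all but one variable fixed \citep{efron1981,steele1986}.
Since $(\partial_jg)^2\le\partial_jg$, it gives, for independent $U_j\in[0,1]$,
\begin{equation}
\Var g(U)\le\sum_j\Var(U_j)\,\partial_jg(\E U)\le\sum_j\Var(U_j).
\label{eq:variance}
\end{equation}
The next lemma uses the averaging argument of \citet{hoeffding1963}.

\begin{lemma}[Moments of the estimate]
\label{lem:moments}
If a system has reliability $p$ and all its sample sizes are at least $n\ge2$, then
\[
\E Y=p,\qquad \Var Y\le\frac{p(1-p)}n,\qquad
\Prb(Y\ge\tfrac34)\le2p^2,\qquad \Prb(Y\le\tfrac14)\le2(1-p)^2.
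\]
In particular, $\E Y^2\le p(1+p)/2\le p\,e^{-(1-p)/2}$.
\end{lemma}
\begin{proof}
For $l\le n$, let $S_l$ be the state of the system assembled from the $l$th trial of each component.
The $S_l$ are independent Bernoulli variables with mean $p$, and $\E(S_l\mid X)=Y$.
Conditioning their average on $X$ gives the mean and the variance bound.
Jensen's inequality applied to $(S_1+S_2)/2$ gives $\E(Y-\frac12)_+\le p^2/2$.
Markov's inequality yields the first tail bound, and the second is its dual.
\end{proof}

\subsection{The cost of covering the parameter cube}
The method of \citet{li2026} maintains an upper bound $u\ge L_\alpha(x)$.
It discards a cell only if $G_x\le\alpha$ throughout the cell or $f\ge u$ throughout the cell.
Its lower endpoint $\ell$ is at most the infimum of $f$ on each retained cell.
The discarded and retained cells together cover $[0,1]^d$.

\begin{proposition}[Exponential cost of rectangular cells]
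\label{prop:cells}
Consider a series system with $x_i=n_i=n$ for all $i$.
Put $L=\alpha^{1/n}$ and let $0<\varepsilon<\min(L,1-L)$.
If the cells are axis-parallel rectangles and $u-\ell\le\varepsilon$, their number is at least
\[
\left\{\frac{-\log(L+\varepsilon)}{\log(L+\varepsilon)-\log(L-\varepsilon)}\right\}^{d-1}.
\]
\end{proposition}
\begin{proof}
Here $G_x=f^n$ and $L_\alpha(x)=L$.
Put $s_1=-\log(L+\varepsilon)$ and $s_2=-\log(L-\varepsilon)$.
In the coordinates $z_i=-\log r_i$, the set $\{f=L+\varepsilon\}$ is the simplex $\{z\ge0:\sum_iz_i=s_1\}$.
All its points are feasible.
A cell meeting it is therefore retained or discarded for its objective, and in either case $f\ge L-\varepsilon$ on that cell.
The lower corner of the cell gives bounds $z_i\le c_i$ with $\sum_ic_i\le s_2$.
The set $\{z\le c:\sum_iz_i=s_1\}$ is a simplex whose $(d-1)$-dimensional volume, relative to the first simplex, is at most $\{(s_2-s_1)/s_1\}^{d-1}$.
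Comparing volumes proves the claim.
\end{proof}

For $n=6$, $\alpha=0.1$ and $\varepsilon=10^{-3}$, the ratio in braces exceeds $130$.
The bound holds even when the cell enclosures are exact and the optimal value is known in advance.

\section{Reduction to a bounded number of components}
\label{sec:reduction}
Throughout this section, $h$ and $w$ are fixed, and unspecified constants depend only on them.

\subsection{Sparse vectors in long modules}
For an integer $k\ge2$, call a module \emph{$k$-long} if it contains a component with $n_i\ge2^k$ or a series gate with at least $k$ inputs.
Such a module can be made to produce estimates that are small but positive.

\begin{lemma}[Two sparse constructions]
\label{lem:long}
\leavevmode
\begin{enumerate}
\item[(a)] For each $y\in[0,2^{-k}]$, a $k$-long module has a $k$-sparse vector with reliability $y$ and $\Var Y\le(3/4)^ky$.
\item[(b)] Let $0<\tau\le1/10$, $\lambda=\log(1/\tau)$ and $k_0=\lceil4\lambda^2/\tau\rceil$.
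A series module with at least $k_0$ inputs has a $k_0$-sparse vector with reliability $\tau$ and $\Prb(Y<\tau^8)\le\tau$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), if some $n_i\ge2^k$, isolate that component and give it reliability $y$.
Otherwise isolate the series gate, reduce $k$ of its inputs to single components, and make its other inputs perfect.
Give these components reliability $r=y^{1/k}\le1/2$.
Lemma~\ref{lem:moments} gives $\E Y^2\le\{r(1+r)/2\}^k\le(3/4)^ky$.

For (b), reduce the module in the same way to $k_0$ components in series, with estimates $Y_i$ and common reliability $r=\tau^{1/k_0}\ge1-\lambda/k_0$.
By Lemma~\ref{lem:moments}, some $Y_i\le1/4$ with probability at most $2\lambda^2/k_0\le\tau/2$.
Convexity gives $\E e^{1-Y_i}\le1+(e-1)(1-r)\le e^{2\lambda/k_0}$, so $\sum_i(1-Y_i)>4\lambda$ with probability at most $\tau^2$.
Outside these two events, the inequality $y\ge e^{-2(1-y)}$ on $[1/4,1]$ gives $Y\ge e^{-8\lambda}=\tau^8$.
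\end{proof}

\subsection{Separating small contributions}
A \emph{decomposition} of a system partitions its components into \emph{deleted} components, single components called \emph{marks}, and modules called \emph{blocks}.
When the deleted components are fixed at zero, the system is a monotone function of the states of the marks and blocks.
Let $\Pi$ be the family of minimal path sets of this function, and let $Y^\circ\le Y$ be the estimate with the deleted counts replaced by zero.
Define
\[
W=\sum_{\pi\in\Pi}\ \prod_{\text{marks }i\in\pi}r_i .
\]
Blocks contribute a factor of one.
Because the bounds on the error and on $W$ below are proportional to the reliability, they can be summed over arbitrarily many unreliable modules.

\begin{lemma}[Decomposition]
\label{lem:decomposition}
There is a positive integer $c_1$ with the following property.
For each integer $k\ge2$, each system in $\mathcal M(h,w)$ and each $\rvec$, there is a decomposition such that, with $p=f(\rvec)$ and $b=k^{c_1}$,
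\begin{enumerate}
\item[(i)] $\E(Y-Y^\circ)^2\le e^{-k/2}p$, and nothing is deleted unless the system is $k$-long;
\item[(ii)] $W\le e^bp$, every $\pi\in\Pi$ has at most $b$ elements, and every mark has $n_i\le e^b$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\delta=e^{-k/2}$ and use induction on $h$.
If $p\ge\delta/8$, make the whole system one block, so that $W=1\le8e^{k/2}p$.
Assume from now on that $p<\delta/8$.
A single component is marked if $n_i<2^k$, and then $W=p$.
Otherwise it is deleted, and $\E Y^2\le p(p+2^{-k})\le\delta p$.
This settles $h=0$ with $c_1=2$.

For $h\ge1$, let $p_j$ and $Y_j$ refer to the inputs of the top gate.
Put $\nu=\max(2k,w)$ and $k'=k+\lceil4\log\nu\rceil$, so that $e^{-k'/2}\le\delta/\nu^2$.
When an input is decomposed below, we use the induction hypothesis with $k'$ and write $\Delta_j=Y_j-Y_j^\circ$.
Let $b'$ be the larger of $2k$ and the value of $b$ supplied by that hypothesis.
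A system with a $k'$-long input is $k$-long, so the second assertion of (i) is inherited.

\emph{Parallel gate.}
Decompose every input.
We have $\sum_jp_j\le-\log(1-p)\le2p$ and $0\le Y-Y^\circ\le\sum_j\Delta_j$.
By independence and $\E\Delta_j\le p_j$,
\[
\E(Y-Y^\circ)^2\le\sum_j\E\Delta_j^2+\Bigl(\sum_jp_j\Bigr)^2\le2\delta p/\nu^2+4p^2\le\delta p.
\]
The path sets are those of the inputs, and $W\le2e^{b'}p$.

\emph{Gate with at most $\nu$ inputs.}
Decompose every input and let $g$ be the polynomial of the gate.
Changing one input at a time gives $Y-Y^\circ=\sum_jD_j\Delta_j$, where $D_j$ is $\partial_jg$ evaluated at $Y_l^\circ$ for $l<j$ and at $Y_l$ for $l>j$.
The variable $D_j\in[0,1]$ is independent of $\Delta_j$, and $p_j\E D_j\le p$ by \eqref{eq:derivative} and monotonicity.
Hence
\[
\E(Y-Y^\circ)^2\le\nu\sum_j\E D_j\,\E\Delta_j^2\le\delta p.
\]
Each member of $\Pi$ is obtained by choosing a minimal path set $\pi_0$ of the gate and a path set in each input belonging to $\pi_0$.
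It has at most $\nu b'$ elements.
Since $\prod_{j\in\pi_0}p_j\le p$, we get $W\le2^\nu e^{\nu b'}p$.

\emph{Series gate.}
If $\sum_j(1-p_j)\ge k$, the gate has at least $k$ inputs and we delete everything.
Lemma~\ref{lem:moments} gives $\E Y^2\le\prod_jp_je^{-(1-p_j)/2}\le\delta p$.
Otherwise fewer than $2k$ inputs have $p_j<1/2$.
Combine the other inputs, if any, into one block.
Its reliability is at least $e^{-2k}$, so its value $W=1$ is at most $e^{b'}$ times its reliability.
The gate now has at most $\nu$ inputs, and the preceding argument applies with this block left intact.

In all cases (ii) holds for any $b\ge\nu(b'+1)$.
This quantity is at most a fixed power of $k$.
\end{proof}

\subsection{Replacement by a sparse vector}
The next theorem requires no continuity of the function $\psi$.
This matters because the observed statistic can be a large atom of the distribution of $Y$, and an arbitrarily small downward perturbation of $Y$ can lose the whole atom.

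\begin{theorem}[Sparse replacement]
\label{thm:sparse}
There is a computable constant $c_2=c_2(h,w)$ with the following property.
Let $0<\tau\le1/10$ and let $\psi:[0,1]\to[0,1]$ be nondecreasing or nonincreasing.
For every system in $\mathcal M(h,w)$ and every $\rvec$, there is an $\exp\{(\log(1/\tau))^{c_2}\}$-sparse vector $\rvec'$ such that
\[
|f(\rvec')-f(\rvec)|\le\tau,\qquad
\E_{\rvec'}\psi(Y)\ge\E_{\rvec}\psi(Y)-\tau .
\]
\end{theorem}
\begin{proof}
Put $\lambda=\log(1/\tau)>2$, and call a quantity \emph{moderate} if it is at most $\exp(\lambda^c)$ for a constant $c$.
Sums and products of two moderate quantities are moderate, as is a moderate quantity raised to a power $\lambda^{O(1)}$.
Call a change of parameters an \emph{$\eta$-replacement} if it changes the reliability by at most $\eta$ and lowers $\E\psi(Y)$ by at most $\eta$.
Errors add under successive replacements.
It suffices to find a $13\tau$-replacement of moderate sparsity, since $\tau$ can then be divided by $13$.
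We use induction on $h$, the case $h=0$ being trivial.

\emph{Step 1: substitution and preliminary cases.}
Suppose that $Y=g(Y_1,Y_2,\ldots)$, where the $Y_j$ belong to disjoint modules and $g$ is the polynomial of a monotone structure.
The function
\[
\psi_j(y)=\E\psi\{g(Y_1,\ldots,Y_{j-1},y,Y_{j+1},\ldots)\}
\]
is monotone with values in $[0,1]$.
By \eqref{eq:derivative}, an $\eta$-replacement for module $j$ and $\psi_j$ is an $\eta$-replacement for the system and $\psi$.
We may therefore work on one module at a time.
In particular, let $\nu$ disjoint modules have depth less than $h$, with $\nu$ moderate.
Applying the induction hypothesis to them in turn, with tolerance $\tau/\nu$, makes them jointly of moderate sparsity with total error $\tau$.

This proves the theorem if the top gate has at most $\max(w,k_0)$ inputs, where $k_0$ is as in Lemma~\ref{lem:long}.
Otherwise the gate is series or parallel.
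Write $p=f(\rvec)$, and suppose first that the gate is series and $p\le\tau^9$.
For nonincreasing $\psi$, take $\rvec'=0$.
For nondecreasing $\psi$, take the vector of Lemma~\ref{lem:long}(b).
This is a $2\tau$-replacement, because $\Prb_{\rvec}(Y>\tau^8)\le\tau$.
By duality, it remains to treat a parallel gate with $1-p>\tau^9$.

Put $\xi=\tau^9/2$ and $\Lambda=10\lambda\ge\log(1/\xi)$.
Let $k$ be the least integer with $(3/4)^k\Lambda\le\tau\xi^2/32$, and put
\[
m=\lceil2^k\Lambda\rceil,\qquad \sigma=\frac{\tau\xi^2}{6m}.
\]
Then $k=O(\lambda)$, and $m$ and $1/\sigma$ are moderate.
The input reliabilities satisfy $\sum_jp_j\le-\log(1-p)\le\Lambda$.
Set aside the inputs with $p_j>\sigma$.
If fewer than $m$ of the others are $k$-long, set those aside as well.
At most $\Lambda/\sigma+m$ inputs have been set aside, and substitution deals with them with error $\tau$.
Passing to the module formed by the remaining inputs, we may assume that
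\[
1-p\ge2\xi,\qquad \sum_jp_j\le\Lambda,\qquad \max_jp_j\le\sigma,
\]
and that either no input or at least $m$ inputs are $k$-long.
In the first case let $J$ be empty.
In the second let $J$ be a set of exactly $m$ inputs that are $k$-long.
Apply Lemma~\ref{lem:decomposition} to every input outside $J$.

\emph{Step 2: reproducing the small contributions.}
If $J$ is empty, nothing is deleted and this step is omitted.
Otherwise put $Y_j^\circ=0$ for $j\in J$.
For every input define $U_j\in[0,1]$ by $1-Y_j=(1-Y_j^\circ)(1-U_j)$, with $U_j=0$ when $Y_j^\circ=1$.
Then
\[
1-Y=V\prod_{j\notin J}(1-Y_j^\circ),\qquad V=\prod_j(1-U_j).
\]
When $Y_j<3/4$ we have $U_j\le4(Y_j-Y_j^\circ)$.
Lemmas~\ref{lem:moments} and~\ref{lem:decomposition} therefore give $\E U_j^2\le16e^{-k/2}p_j+2p_j^2$ for $j\notin J$.
For $j\in J$ we have $\E U_j^2\le p_j\le\sigma$.
By \eqref{eq:variance} and $e^{-1/2}<3/4$,
\[
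\Var V\le16e^{-k/2}\Lambda+2\sigma\Lambda+m\sigma\le\tau\xi^2.
\]
Also $\mu=\E V\ge1-p\ge2\xi$.

Let $\mu'=\mu-\xi$ if $\psi$ is nondecreasing, and $\mu'=\min(1,\mu+\xi)$ otherwise.
Since $\mu'\ge\xi$, the number $y=1-(\mu')^{1/m}$ satisfies $y\le\Lambda/m\le2^{-k}$.
Set the deleted reliabilities to zero.
Give each input in $J$ the vector of Lemma~\ref{lem:long}(a) with reliability $y$, and let $Y_j'$ be its estimate from a fresh sample.
With all other counts unchanged, the new estimate satisfies
\[
1-Y'=V'\prod_{j\notin J}(1-Y_j^\circ),\qquad V'=\prod_{j\in J}(1-Y_j').
\]
Here $\E V'=\mu'$ and $\Var V'\le(3/4)^kmy\le\tau\xi^2$.

By Chebyshev's inequality, both $V$ and $V'$ are within $\xi/2$ of their means with probability at least $1-8\tau$.
On that event, $V'\le V$ for nondecreasing $\psi$ and $V'\ge V$ otherwise.
The latter also holds when $\mu'=1$, because then $V'=1$.
Thus $\psi(Y')\ge\psi(Y)$ on that event.
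The reliability changes by at most $\E|V-V'|\le\xi+2\xi\sqrt\tau\le\tau$.
We have made an $8\tau$-replacement, after which the inputs in $J$ are jointly $mk$-sparse.

\emph{Step 3: thinning the marks.}
By substitution, we may now take the system to be the parallel module formed by the inputs outside $J$, with its deleted reliabilities equal to zero.
We reuse the symbols $\rvec$, $f$, $Y$ and $\psi$ for this module.
It is a monotone function of marks and blocks, and its minimal path sets are those of its inputs.
With $b=k^{c_1}$ and $N=e^b$, they have at most $b$ elements, all marks have $n_i\le N$, and $W\le N\Lambda$.
Put
\[
q=\frac{\tau^3}{bN^2(2N)^b\Lambda}.
\]
Form a random vector $\boldsymbol\rho$ as follows.
Independently for each mark with $r_i<q$, let $\rho_i=q$ with probability $r_i/q$ and $\rho_i=0$ otherwise.
Leave every other coordinate unchanged.

We first compare sampling distributions.
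Let $X'$ be a sample drawn at $\boldsymbol\rho$.
Unconditionally, its coordinates are independent.
For a mark with $r_i<q$, each of $X_i$ and $X_i'$ equals zero with probability at least $1-n_ir_i$, and equals one with probability at least $n_ir_i(1-n_iq)$.
We can therefore couple the samples, independently over coordinates, so that the counts in blocks agree and every mark satisfies
\[
\Prb(X_i\ne X_i')\le N^2qr_i,\qquad \Prb(X_i+X_i'>0)\le2Nr_i.
\]
Once the marks with $X_i=X_i'=0$ are fixed at zero, the structure depends only on the members of path sets that avoid these marks.
The two estimates can thus differ only if some path set has $X_l+X_l'>0$ for all its marks and $X_i\ne X_i'$ for one of them.
This has probability at most $bN^2q(2N)^{b-1}W\le\tau$.
Writing $H(\boldsymbol\rho)=\E_{\boldsymbol\rho}\psi(Y)$, we obtain
\begin{equation}
\E H(\boldsymbol\rho)\ge\E_{\rvec}\psi(Y)-\tau.
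\label{eq:average}
\end{equation}

Next, $\E f(\boldsymbol\rho)=f(\rvec)$ because $f$ is affine in each coordinate.
Since $\Var\rho_i\le qr_i$, inequalities \eqref{eq:variance} and \eqref{eq:derivative} give
\[
\Var f(\boldsymbol\rho)\le q\sum_{\text{marks }i}r_i\,\partial_if(\rvec)\le qbW\le\tau^3.
\]
Finally, say that a path set survives if $\rho_i>0$ for all its marks.
As $\Prb(\rho_i>0)\le r_i/q$, the expected number of survivors is at most $q^{-b}W$.

With probability at least $1-2\tau$, therefore, $|f(\boldsymbol\rho)-f(\rvec)|\le\tau$ and at most $q^{-b}N\Lambda/\tau$ path sets survive.
Since $0\le H\le1$, inequality \eqref{eq:average} shows that some outcome in this event has $H(\boldsymbol\rho)\ge\E_{\rvec}\psi(Y)-3\tau$.
Fix that outcome, which is a $3\tau$-replacement.
Set to zero all marks and blocks that lie in no surviving path set.
This changes neither the reliability nor the distribution of $Y$.

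\emph{Step 4: the remaining blocks.}
At most $bq^{-b}N\Lambda/\tau$ marks and blocks remain.
This number is moderate because $b=\lambda^{O(1)}$.
The blocks have depth less than $h$, so substitution makes them jointly of moderate sparsity with error $\tau$.
The total error is $\tau+8\tau+3\tau+\tau=13\tau$.
All parameters were given explicitly, so $c_2$ can be computed from $h$ and $w$.
\end{proof}

\section{A certificate with linear cost}
\label{sec:certificate}
\subsection{Restoring the tail constraint}
A sparse replacement of a feasible vector may miss the tail constraint by $\tau$.
We repair this by raising its coordinates.
The sparsity bound $K$ grows faster than any power of $1/\tau$, so a cost proportional to $K\tau$ would be useless.
Bounded depth reduces the factor $K$ to a power of $\log K$.

\begin{lemma}[Shift in log odds]
\label{lem:shift}
Let $\rvec$ be a $K$-sparse vector for a system in $\mathcal M(h,w)$, where $K\ge1$.
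For $s\ge0$, obtain $\rvec(s)$ by adding $s$ to $\logit r_i$ whenever $0<r_i<1$.
Then
\[
f(\rvec(s))\le f(\rvec)+As,\qquad A=(w+3+2\log K)^h.
\]
For any threshold $t$, the probability $G(s)=\Prb_{\rvec(s)}(Y\ge t)$ is nondecreasing, and $\logit G(s)\ge\logit G(0)+s$ if $0<G(0)<1$.
\end{lemma}
\begin{proof}
The event $\{Y\ge t\}$ is a monotone structure in the individual Bernoulli trials.
Apply \eqref{eq:variance} to that structure.
Since $dr_i/ds=r_i(1-r_i)$, the middle expression is $dG/ds$.
Thus $dG/ds\ge G(1-G)$, which proves the second assertion.

For the first, fix $s$.
Let $p_v$ be the reliability at node $v$, and put $\omega_v=p_v(1-p_v)\,\partial f/\partial p_v$.
Suppose that $v$ has gate polynomial $g$ and inputs $j$.
The quantity $p_j(1-p_j)\partial_jg$ is the covariance of the binary states of $j$ and $v$, so it is at most $p_v(1-p_v)$.
This gives $\sum_j\omega_j\le w\omega_v$ at a gate with at most $w$ inputs, and $\sum_j\omega_j=0$ at any gate with $p_v\in\{0,1\}$.
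At a series gate with $0<p_v<1$,
\[
\sum_jp_j(1-p_j)\partial_jg=p_v\sum_j(1-p_j)
\le p_v\log\frac1{p_v}
\le(2+2\log K)p_v(1-p_v)+\frac1K.
\]
The last step uses $\log(1/p_v)\le\log K+1/(Kp_v)$ when $p_v\le1/2$, and $p_v\log(1/p_v)\le1-p_v$ otherwise.
The final bound also holds at a parallel gate, by duality.

Let $\Omega_l$ be the sum of $\omega_v$ over the nodes at distance $l$ from the root and the leaves at smaller distance.
At most $K$ of these nodes have $0<p_v<1$.
Hence $\Omega_0\le1$ and $\Omega_{l+1}\le(w+2+2\log K)\Omega_l+1$.
It follows that $df(\rvec(s))/ds=\Omega_h\le A$.
\end{proof}

\subsection{Accuracy and computational cost}
\begin{theorem}[Dimension reduction and certification]
\label{thm:main}
For each $h,w$ there is a constant $c$ with the following property.
For $\alpha,\varepsilon\in(0,1)$ there is an integer
\[
K\le\exp\left\{\left(\log\frac1{\alpha(1-\alpha)\varepsilon}\right)^c\right\}
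\]
such that the following hold for every system in $\mathcal M(h,w)$, all sample sizes $n_i\ge2$ and every observation $x$.
\begin{enumerate}
\item[(a)] $L_\alpha(x)\le L^{[K]}_\alpha(x)\le L_\alpha(x)+\varepsilon$.
\item[(b)] Given the tree, the data and rational $\alpha,\varepsilon$, a deterministic algorithm returns rational numbers with
\[
\ell\le L_\alpha(x)\le u,\qquad u-\ell\le\varepsilon.
\]
It uses $K^{O(K)}d$ arithmetic operations and comparisons, where the implied constant depends only on $h$ and $w$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\tau=\kappa\{\alpha(1-\alpha)\varepsilon\}^2$ for a rational constant $\kappa\in(0,1/10]$.
Let $K$ be an integer upper bound, within a factor of two, on the larger of $1/\tau$ and the sparsity in Theorem~\ref{thm:sparse}.
The number $A$ in Lemma~\ref{lem:shift} is then at most a fixed power of $\log(1/\tau)$.
We can therefore choose $\kappa$, depending only on $h$ and $w$, so that
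\begin{equation}
2\tau+\frac{4A\tau}{\alpha(1-\alpha)}\le\frac\varepsilon4 .
\label{eq:budget}
\end{equation}
We also have $\tau\le\alpha/4$.
Since $\alpha(1-\alpha)\varepsilon\le1/4$, the stated bound on $K$ holds for a suitable $c$.
Keep the threshold $t=T(x)$ fixed throughout, and put $n_*=K^6$.

\emph{Transfer between sample sizes.}
Let $\nvec$ and $\nvec'$ be vectors of sample sizes with $\min(n_i,n_*)=\min(n_i',n_*)$ for all $i$.
Suppose that $\rvec$ is $K$-sparse and that $\Prb_{\rvec}(Y\ge t)>\alpha-\tau$ under $\nvec$.
We claim that some $K$-sparse $\rvec'$ satisfies
\begin{equation}
\Prb_{\rvec'}(Y\ge t)>\alpha\ \text{ under }\nvec',\qquad
f(\rvec')\le f(\rvec)+\varepsilon/4-\tau.
\label{eq:transfer}
\end{equation}
For each $i$ with $0<r_i<1$ and $n_i\ne n_i'$, raise $r_i$ to $\min(1,r_i+\tau/K)$ and draw a new count independently.
Keep all other sample proportions unchanged.
If the new reliability is one, the new proportion cannot be smaller than the old one.
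Otherwise their difference has mean $\tau/K$ and variance at most $1/(2n_*)$.
It is then negative with probability at most $K^2/(2n_*\tau^2)\le\tau/K$.
By monotonicity, the new tail probability exceeds $\alpha-2\tau$, and the reliability has increased by at most $\tau$.
Now apply Lemma~\ref{lem:shift} with
\[
s=\logit\alpha-\logit(\alpha-2\tau)\le\frac{4\tau}{\alpha(1-\alpha)}.
\]
Together with \eqref{eq:budget}, this proves \eqref{eq:transfer}.

\emph{Proof of (a).}
The first inequality holds by definition.
Given a feasible vector in \eqref{eq:ideal}, apply Theorem~\ref{thm:sparse} with $\psi$ the indicator of $[t,1]$, and then \eqref{eq:transfer} with $\nvec'=\nvec$.
The result is feasible and $K$-sparse, and its reliability is larger by at most $\varepsilon/4$.
Taking infima proves (a).

\emph{Proof of (b).}
Let $\widetilde L$ be the infimum of $f$ over $K$-sparse vectors with $\Prb(Y\ge t)>\alpha$ under the truncated sample sizes $\min(n_i,n_*)$.
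The argument for (a), with these sizes as $\nvec'$, gives $\widetilde L\le L_\alpha(x)+\varepsilon/4$.
Applying \eqref{eq:transfer} in the opposite direction gives $L_\alpha(x)\le\widetilde L+\varepsilon/4$.

Let $M$ be the minimum obtained when the coordinates in the definition of $\widetilde L$ are restricted to multiples of $K^{-2}$.
Rounding a $K$-sparse vector upward preserves sparsity and feasibility, and raises $f$ by at most $1/K\le\varepsilon/4$.
Hence $\widetilde L\le M\le\widetilde L+\varepsilon/4$, and we may return
\[
\ell=\max(0,M-\varepsilon/2),\qquad u=\min(1,M+\varepsilon/4).
\]

It remains to compute $M$ without listing all faces of the cube.
Replace each series or parallel gate by a chain of binary gates.
The tree then has fewer than $2d$ nodes, and $t$ can be evaluated in $O(d)$ operations.
Fix all but at most $K$ components at zero or one, and simplify by removing constant inputs, irrelevant inputs and identity gates.
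The result is a constant, or a tree with at most $K$ leaves whose gates have at most $\max(w,2)$ inputs.
Label each leaf by its truncated sample size and forget which component it was.
Call the outcome a \emph{type}.
There are $K^{O(K)}$ possible types, and the reliability and truncated tail probability on a face are determined by its type.

We list the types available below each node, working upward from the leaves.
A leaf offers zero, one and itself.
At a gate, combine one type from each input in all ways that have at most $K$ leaves in total, simplify, and remove duplicates.
The inputs have disjoint components, so this produces exactly the available types.
The cost is $K^{O(K)}$ per node.
For each type at the root, examine at most $(K^2+1)^K$ grid points.
Each tail probability is a rational sum of at most $(n_*+1)^K$ terms, selected by exact comparison with $t$.
The smallest feasible objective is $M$.
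\end{proof}

The numbers in this computation have bit length polynomial in $K$ and the input size, with sample sizes written in binary.
Since $\ell\le L_\alpha(x)$ for every observation and every $\varepsilon$, the reported endpoint has coverage at least $1-\alpha$, even if $\varepsilon$ is chosen from the data.
For the same reason it may be combined with a cell certificate by taking the larger lower endpoint, as in \citet[Corollary~1]{li2026}.

\subsection{Systems with shared components}
The requirement that the leaves be distinct cannot be dropped unless $\mathrm P=\mathrm{NP}$.

\begin{proposition}[Hardness with repeated components]
\label{prop:hard}
Consider coherent systems described by trees of series and parallel gates of depth three, in which a component may label several leaves.
It is NP-hard to compute an interval of width at most $0.02$ containing $L_{0.1}(x)$, even if all $n_i\in\{2,1000\}$ and $T(x)=3/4$.
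\end{proposition}
\begin{proof}
Take a formula in conjunctive normal form with at least one clause and no empty clause.
Introduce separate components $y_j$ and $y_j'$ for the two literals of each variable.
Let $C$ be the monotone formula obtained by substituting these components for the literals, and let $D=\bigvee_j(y_j\wedge y_j')$.
With two further components $z_1,z_2$, define the structure
\[
D\vee(z_1\wedge z_2)\vee\{C\wedge(z_1\vee z_2)\}.
\]
It has depth three, and every component is relevant.
Test $z_1$ and $z_2$ twice, and every other component $1000$ times.
Let $y_1$ and $y_1'$ have $1000$ and $750$ successes, and let all other counts be zero.
Then $T(x)=3/4$.

If the formula is satisfiable, fix the literal components so that $C=1$ and $D=0$.
The system becomes $z_1\vee z_2$.
Give both components reliability $0.15$.
Then $G_x=\Prb\{\operatorname{Bin}(4,0.15)\ge2\}>0.109$, so $L_{0.1}(x)\le1-0.85^2=0.2775$.

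If the formula is unsatisfiable, $C=1$ implies $D=1$, and the system equals $D\vee(z_1\wedge z_2)$.
Suppose that $f(\rvec)\le0.3$, so that both parts have reliability at most $0.3$.
The event $Y\ge3/4$ requires either four successes on $z_1,z_2$ or an estimate of at least $1/2$ for $D$.
By Lemma~\ref{lem:moments} and Chebyshev's inequality,
\[
G_x(\rvec)\le0.3^2+\frac1{4000\cdot0.2^2}<0.1 .
\]
Thus $L_{0.1}(x)\ge0.3$, and an interval of width at most $0.02$ distinguishes the two cases.
\end{proof}

\section{Concluding remarks}
\label{sec:conclusion}
For modular systems of bounded depth, the number of parameters needed to approximate a Buehler limit is governed by the accuracy and the confidence level.
It does not grow with the system.
After one pass through the tree, the number of tail probabilities to be evaluated is independent of the number of components, the sample sizes and the data.
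Proposition~\ref{prop:cells} shows that rectangular coverings cannot achieve this, and Proposition~\ref{prop:hard} shows that some restriction on the structure is needed.

Several questions remain.
The exponent $c$ grows with the depth, and we do not know whether a bound on $K$ holds for series--parallel systems of all depths.
Voting gates of unbounded size and components tested only once are not covered.
Practical use would require much smaller values of $K$, and a bound polynomial in $1/\varepsilon$ is a natural next target.

\end{document}
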